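# Stability without Polynomial Tails: Sub-Gaussian Bounds for Nonlinear Statistics under Finite Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic whose one-sample increments have only finitely many moments can have polynomial tails. Robust mean estimators remove these tails when the statistic is an average. We show that additivity is unnecessary, and that a conditional $L_p$ bound on the effect of adding one observation is enough. We construct an explicit transform, computed from the values of the statistic on subsamples, that is sub-Gaussian for $p=2$ and has the optimal rate for $1<p<2$. The bound holds uniformly over any countable family of statistics, with constant one in front of the expected supremum. For $p=2$, the constant in the underlying one-sided inequality is optimal. A second procedure deletes fewer than one observation on average and makes every Lipschitz functional of the output concentrate at all confidence levels. Consequently, the polynomial term in recent finite-moment concentration and generalization bounds can be removed by a black-box correction.

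## 1 Introduction

High-probability guarantees for stable algorithms go back to the bounded-differences inequality (McDiarmid, 1989; Bousquet and Elisseeff, 2002). Later work allowed unbounded increments with light tails (Kontorovich, 2014; Maurer and Pontil, 2021). Lei, Bonnerjee, Han and Wu (2026) assume only that replacing $x_i$ by $x_i'$ changes $f$ by at most an envelope $H_i(x_i,x_i')$ with a finite $p$-th moment. For $p\ge2$, their deviation bound at confidence $1-\delta$ is a Gaussian term plus a term of order $\delta^{-1/p}$. They ask when this second term is unavoidable.

If $f$ is reported as it stands, the term is needed even for the sample mean. For the mean, however, it is a defect of the estimator: Catoni (2012) obtains a sub-Gaussian error from the same data under finite variance. Lei et al. present robustification and stability as separate routes. The first gives exponential tails but relies on averages. The second covers general functions but gives polynomial tails. We show that both advantages can be had together.

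### 1.1 Main Contributions

- Section 2 proves sub-Gaussian bounds for general statistics under second moments, and their analogues for $1<p<2$.

  **Theorem 1.1 (Corollary 2.5 and Theorem 2.7, informal).** *Let $X_1,\dots,X_n$ be independent. Suppose that adding $X_i$ to any subsample changes $f$ by an amount with conditional second moment at most $\sigma_i^2$, and let $V=\sum_i\sigma_i^2$. There is an explicit transform $\Lambda$ for which each of the following holds with probability at least $1-\delta$, the second for any countable family of such statistics:*
  $$|\Lambda(f)-\mathbb Ef|\le 2\sqrt{V\log(2/\delta)},$$
  $$\sup_u|\Lambda(f_u)-\mathbb Ef_u|\le\mathbb E\sup_u|f_u-\mathbb Ef_u|+2\sqrt{V\log(1/\delta)}.$$
  *There is also a rule that deletes fewer than one observation on average, after which $f$ itself is within $68\sqrt{V\log(4/\delta)}$ of $\mathbb Ef$ with probability at least $1-\delta$, for every $\delta$.*

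  No envelope is assumed. Theorem 2.8 is a version in metric spaces that needs neither $p$ nor $V$ and tolerates adversarial corruption.

- Section 3 removes the polynomial term for the functions and learning algorithms of Lei et al. It also treats regularized risk minimization and ridge regression, where an envelope need not exist.

- Section 4 proves that the rate and the one-sided constant are optimal, that unconditional moments do not suffice, and that superpolynomially many evaluations are needed in the black-box model.

### 1.2 Related Work

**Concentration under finite moments.** Li and Liu (2024) and Lei et al. (2026) give polynomial tail bounds for general functions. Eshima, Esposito and Paudice (2026) obtain an exponential upper tail under a moment condition that forces the function to be bounded above. These results concern the unmodified statistic. We modify it, and control both tails without boundedness.

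**Robust estimation.** Sub-Gaussian estimators are known for scalar means (Catoni, 2012; Devroye et al., 2016), for means in general norms (Lugosi and Mendelson, 2019), and uniformly over families of means (Minsker, 2018; Oliveira and Resende, 2023). Joly and Lugosi (2016) treat U-statistics of fixed order. For a general estimator, the standard method takes a median over about $\log(1/\delta)$ blocks (Minsker, 2015; Hsu and Sabato, 2016). It inherits the error, including the bias, at sample size $n/\log(1/\delta)$. Our bounds involve the error at sample size $n$.

**Algorithmic stability.** For uniformly stable algorithms with bounded loss, Feldman and Vondrák (2019) and Bousquet et al. (2020) obtained nearly optimal bounds. Nguyen-Cung and Nguyen (2026) and Dewasurendra (2026) determined the sharp rate. Celisse and Guedj (2016) study unconditional $L_p$ stability, and Yuan and Li (2023) boost the confidence of stable randomized algorithms by subbagging. Appendix A lists the sources of our proof techniques.

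## 2 Main Results

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed. For $K\subseteq[n]$, write $X_K=(X_i)_{i\in K}$, $K+i=K\cup\{i\}$ and $K-i=K\setminus\{i\}$.

A *statistic* is a family $A=(A(K))_{K\subseteq[n]}$ with values in a metric space $(\mathcal M,d)$, where $A(K)$ is a function of $X_K$. The usual output is $A([n])$. One may obtain $A(K)$ by running an algorithm on the subsample, or by replacing the missing observations with fixed defaults. For a real statistic $Z$, we abbreviate $\mathbb EZ([n])$ to $\mathbb EZ$. Distances between outputs, and the functionals applied to them, are assumed measurable.

Throughout, $1<p\le2$ and $0<\delta<1$. Given constants $\sigma_i\ge0$, put
$$\gamma=1-\frac1p,\qquad L=\log\frac1\delta,\qquad V=\sum_{i=1}^n\sigma_i^p>0.$$

**Assumption 2.1 (Conditional $L_p$ stability).** For all $K$ and $i\notin K$, almost surely,
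$$\mathbb E\big[d(A(K+i),A(K))^p\mid X_K\big]\le\sigma_i^p.$$

**Assumption 2.2 (One-sided stability).** The real statistic $Z$ has integrable entries and, for all $K$ and $i\notin K$, almost surely,
$$\mathbb E\big[(Z(K)-Z(K+i))_+^p\mid X_K\big]\le\sigma_i^p.$$

If a real statistic $f$ satisfies Assumption 2.1, then both $f$ and $-f$ satisfy Assumption 2.2. The one-sided condition has the advantage of being preserved by suprema (Lemma B.1).

**Remark 2.3.** Suppose that $f$ satisfies the condition of Lei et al.: for all arguments,
$$|f(x_1,\dots,x_i,\dots,x_n)-f(x_1,\dots,x_i',\dots,x_n)|\le H_i(x_i,x_i').\tag{1}$$
With defaults $a_1,\dots,a_n$, Assumption 2.1 holds with $\sigma_i^p=\mathbb EH_i(X_i,a_i)^p$. By Fubini's theorem, some defaults give
$$V\le V_H:=\sum_i\mathbb EH_i(X_i,X_i')^p,$$
where $X_i'$ is an independent copy of $X_i$. Theorem 3.1 shows that for i.i.d. data these defaults need not be known. An envelope takes the supremum over the other observations inside the expectation, whereas Assumption 2.1 takes it outside.

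### 2.2 Concentration Inequalities

For $s\in[0,\infty]^n$, let $I_s$ be a random set containing each $i$ independently with probability $1-e^{-s_i}$. Averaging over $I_s$ only, define
$$Z_s(K)=\mathbb E_{I_s}Z(K\setminus I_s),\qquad Z[s]=Z_s([n]).$$
These are finite weighted sums of entries of $Z$, and $(Z_s)_{s'}=Z_{s+s'}$. Let
$$\phi(x)=e^{-x}-1+x,\qquad\Phi(s)=\sum_i\phi(s_i).$$
For $\lambda>0$, the *deletion transform* of $Z$ is
$$\Lambda_\lambda(Z)=\inf_{s\in[0,\infty)^n}\ \sup_{s'\in[0,\infty)^n}\Big\{Z[s+s']+\frac{\Phi(s)-\Phi(s')}{\lambda}\Big\}.\tag{2}$$
One player pays to delete observations so as to lower $Z$. An opponent then pays the same price to delete more so as to raise it. The distribution of the data does not enter (2).

**Theorem 2.4.** *If $Z$ satisfies Assumption 2.2, then for all $\lambda>0$,*
$$\log\mathbb E\exp\big\{\lambda(\Lambda_\lambda(Z)-\mathbb EZ)\big\}\le\frac{\lambda^pV}{p-1}.$$
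*In particular, for $\lambda=(L/V)^{1/p}$, with probability at least $1-\delta$,*
$$\Lambda_\lambda(Z)\le\mathbb EZ+\frac p{p-1}V^{1/p}L^{\gamma}.$$

Since the players face equal prices, $\Lambda_\lambda(Z)+\Lambda_\lambda(-Z)\ge0$. This turns the one-sided inequality into a two-sided one.

**Corollary 2.5.** *Let $\lambda=(L/V)^{1/p}$.*

*(i) If a real statistic $f$ satisfies Assumption 2.1, then with probability at least $1-2\delta$,*
$$|\Lambda_\lambda(f)-\mathbb Ef|\le\frac p{p-1}V^{1/p}L^\gamma.$$

*(ii) Let $(f_u)$ be a countable family of real statistics, each satisfying Assumption 2.1 with the same $(\sigma_i)$. For any constants $(\theta_u)$, with probability at least $1-\delta$,*
$$\sup_u|\Lambda_\lambda(f_u)-\theta_u|\le\mathbb E\sup_u|f_u([n])-\theta_u|+\frac p{p-1}V^{1/p}L^\gamma.$$

**Remark 2.6.** For $f(K)=\sum_{i\in K}X_i$, the optimization in (2) separates over coordinates and gives
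$$\Lambda_\lambda(f)=\frac1\lambda\sum_i\operatorname{sign}(X_i)\log(1+\lambda|X_i|).$$
This is an estimator of Catoni's type. For $p=2$, part (ii) has the form of the concentration inequality for the supremum of a Gaussian process. Moments are required of each $f_u$ separately, and the transform is applied to $f_u$ without knowledge of the family.

In learning, one often wants a hypothesis that the algorithm itself produced. The next procedure provides one.

**Pruning.** Start from $K=[n]$. While some nonempty $I\subseteq K$ satisfies
$$d\big(A(K),A(K\setminus I)\big)>\frac{16}{\gamma}V^{1/p}|I|^\gamma,\tag{3}$$
remove from $K$ such a set of smallest size, breaking ties by a fixed order. Let $K^*$ be the final set.

**Theorem 2.7.** *Under Assumption 2.1,*
$$\mathbb E(n-|K^*|)<\tfrac12,\qquad\mathbb P(n-|K^*|\ge m)\le e^{-m}\quad(m\ge1).$$
*For every 1-Lipschitz $g:\mathcal M\to\mathbb R$ and every $\delta$, with probability at least $1-\delta$,*
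$$\big|g(A(K^*))-\mathbb Eg(A([n]))\big|\le\frac{34}{\gamma}V^{1/p}\log^\gamma(4/\delta).$$

The rule depends on neither $g$ nor $\delta$. Thus $g$ may be an unobservable quantity, such as the population risk.

Both procedures use $p$ and $V$. To dispense with these, we replace prices by a budget. For $B>0$ and $a\in\mathcal M$, let $Z^a(K)=d(A(K),a)$ and
$$\mathcal S=\Big\{s\in[0,\infty]^n:\sum_i\min\{\phi(s_i),1\}\le4B\Big\},\qquad r(a)=\min_{s\in\mathcal S}\max_{s'\in\mathcal S}Z^a[s+s'].$$
Let $\widehat A_B$ be any point with $r(\widehat A_B)\le2\inf_ar(a)$.

**Theorem 2.8.** *Let $\theta\in\mathcal M$, suppose that $Z^\theta$ satisfies Assumption 2.2, and put $W=\mathbb E\,d(A([n]),\theta)$. With probability at least $1-e^{-B}$,*
$$d(\widehat A_B,\theta)\le24\max\Big\{W,\ \Big(\frac{2V}{p-1}\Big)^{1/p}B^\gamma\Big\}.$$
*On the same event, the bound holds if up to $B$ observations are first changed arbitrarily.*

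In a separable normed space with $W<\infty$, it suffices that $u\circ A$ satisfy Assumption 2.1 for each linear functional $u$ of norm one. This follows from Lemma B.1.

**Remark 2.9 (Sharpness).** The order $V^{1/p}L^\gamma$ is optimal for each $p$. For $p=2$, the constant $2$ in Theorem 2.4 is optimal. We do not know whether the constant in Corollary 2.5(i) can be lowered to the Gaussian value $\sqrt2$.

**Table 1.** Deviation bounds for $p=2$. Here $V$ is each result's variance parameter, $W$ is the expected error, and $C$ is a numerical constant.

| Result | Statistic | Assumption | Deviation |
|---|---|---|---|
| McDiarmid (1989) | general, unmodified | bounded increments | $C\sqrt{VL}$ |
| Lei et al. (2026) | general, unmodified | $L_2$ envelope | $C(\sqrt{VL}+\sqrt{V/\delta})$ |
| Eshima et al. (2026) | general, unmodified | bounded above, conditional moments | $\sqrt{2VL}$, upper tail only |
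| Lugosi and Mendelson (2019); Oliveira and Resende (2023) | family of sums | individual variances | $C(W+\sqrt{VL})$ |
| Corollary 2.5 | general family | Assumption 2.1 individually | $W+2\sqrt{VL}$ |
| Theorem 2.7 | general, pruned | Assumption 2.1 | $68\sqrt{V\log(4/\delta)}$, all $\delta$ |

## 3 Applications

### 3.1 Functions with an $L_p$ Envelope

For i.i.d. data, a few spare observations can serve as defaults.

**Theorem 3.1.** *There is an estimator $\hat f$, depending only on $f$ and $\delta$ and using $n+\lceil2\log_2(2/\delta)\rceil$ i.i.d. observations, with the following property. Whenever (1) holds and $0<V_H<\infty$, with probability at least $1-\delta$,*
$$|\hat f-\mathbb Ef(X_1,\dots,X_n)|\le C_pV_H^{1/p}\log^\gamma(2/\delta),$$
*where $C_p$ depends only on $p$.*

For $p=2$, this is the Gaussian term of Lei et al. (2026, Theorem 2.2) with no polynomial correction. For $p<2$, it gives logarithmic dependence on $1/\delta$ in the setting of their Theorem 2.6.

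### 3.2 Empirical Risk Minimization

Let $S=(z_1,\dots,z_n)$ be i.i.d., and let a learning algorithm return $A_S$. Write
$$R(S)=\mathbb E_z\ell(A_S,z),\qquad R_{emp}(S)=\frac1n\sum_i\ell(A_S,z_i).$$
Fix a default example $z_0$, which may be a null example that the algorithm ignores. Let $S_K$ be $S$ with the entries outside $K$ replaced by $z_0$.

**Assumption 3.2.** There are $\beta,\tau>0$ such that, for all $K$ and $i\notin K$, almost surely,
$$\mathbb E\Big[\sup_z|\ell(A_{S_{K+i}},z)-\ell(A_{S_K},z)|^p\,\Big|\,z_K\Big]\le\beta^p,$$
$$\mathbb E\big[|\ell(A_{S_K},z_i)-\ell(A_{S_K},z_0)|^p\mid z_K\big]\le\tau^p.$$

Assumptions 3.1 and 3.3 of Lei et al. imply this condition, with one argument of their envelopes set to $z_0$.

**Theorem 3.3.** *Under Assumption 3.2, one can compute from $S,p,\beta,\tau$ a sample $S^*=S_{K^*}$ with $\mathbb E(n-|K^*|)<1/2$ and the following property. For every $\delta$, each of the bounds*
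$$|R(S^*)-R_{emp}(S^*)|\le2\beta+\epsilon_\delta,\qquad|R(S^*)-\mathbb ER(S)|\le\epsilon_\delta$$
*holds with probability at least $1-\delta$, where*
$$\epsilon_\delta=\frac{34}\gamma(2n\beta+\tau)\Big(\frac{\log(4/\delta)}n\Big)^\gamma.$$

**Remark 3.4.** For $p=2$, Theorem 3.4 of Lei et al. gives a gap of order $(n\beta+\tau)/\sqrt{n\delta}$. Pruning replaces $1/\delta$ by its logarithm. The factor $\beta\sqrt n$ remains, so the bound matches the order known for bounded losses when $\beta\lesssim\tau/n$. We do not claim that it is optimal for larger $\beta$.

**Remark 3.5.** Let $\ell(\cdot,z)$ be convex and differentiable on a Euclidean space, with finite risk and $\sup_w\mathbb E\|\nabla\ell(w,z)\|^p\le G^p$. Let $w_K$ minimize $\frac1n\sum_{i\in K}\ell(w,z_i)+\frac\mu2\|w\|^2$. Strong convexity gives
$$\|w_{K+i}-w_K\|\le\frac{\|\nabla\ell(w_K,z_i)\|}{\mu n}.$$
Hence Assumption 2.1 holds with $\sigma_i=G/(\mu n)$, even if $\sup_w\|\nabla\ell(w,z)\|$ is infinite. The risk is $G$-Lipschitz, so Theorem 2.7 applies to it.

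### 3.3 Ridge Regression

The increments of ridge regression grow with the current error. A truncated metric handles this. For i.i.d. pairs $(x_i,y_i)$ and $\mu>0$, let
$$w_K=Q_K^{-1}\sum_{i\in K}y_ix_i,\qquad Q_K=n\mu I+\sum_{i\in K}x_ix_i^\top.$$
Define the following quantities, all assumed finite:
$$w^*=(\mathbb Exx^\top+\mu I)^{-1}\mathbb Eyx,\qquad\Gamma=\mathbb E(y-\langle w^*,x\rangle)^2xx^\top,\qquad\kappa^2=\sup_{\|u\|=1}\mathbb E\langle u,x\rangle^4.$$

**Theorem 3.6.** *Suppose that $n\ge(68\kappa/\mu)^2B$ and*
$$T>\frac{48\sqrt{\operatorname{tr}\Gamma}+68\sqrt{\|\Gamma\|B}}{\mu\sqrt n}.$$
*Let $\hat w$ be the estimator of Theorem 2.8 for $(w_K)$ and the metric $\min\{\|w-w'\|,T\}$. Then $\|\hat w-w^*\|<T$ with probability at least $1-e^{-B}$, even if up to $B$ observations are corrupted.*

Estimators designed for regression give bounds of a similar form (see Oliveira and Resende, 2023). Here the bound follows from the expected error and the rank-one update formula.

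## 4 Lower Bounds

**Proposition 4.1 (The constant).** *Let $p=2$. Suppose that for each $n,V,\delta$, a function $\Psi$ of the entries of $Z$ satisfies $\Psi(Z)+\Psi(-Z)\ge0$ and*
$$\mathbb P\big(\Psi(Z)>\mathbb EZ+c\sqrt{VL}\big)\le\delta$$
*whenever Assumption 2.2 holds. Then $c\ge2$.*

**Proposition 4.2 (The rate and the assumption).** *Let $e^{-2n}\le\delta\le1/4$. There are two i.i.d. models with the following properties.*

*(i) Some real statistic $f$ satisfies Assumption 2.1 in both, and every estimator of $\mathbb Ef$ errs by at least $\frac14V^{1/p}L^\gamma$ with probability greater than $\delta$ in one of them.*

*(ii) Some real statistic $f$ satisfies*
$$\sum_i\max_{K\not\ni i}\mathbb E|f(K+i)-f(K)|^p\le4n^{1-p}+L\delta^{1/4}$$
*in both, yet every estimator of $\mathbb Ef$ errs by at least $1/4$ with probability greater than $\delta$ in one of them.*

By (ii), polynomial dependence on $1/\delta$ is unavoidable for every estimator if the conditioning in Assumption 2.1 is dropped.

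Our procedures may inspect all $2^n$ subsamples. No procedure that uses only the values of the statistic can be efficient in general.

**Proposition 4.3 (The number of evaluations).** *Let $p=2$ and $c\ge1$. Suppose a randomized procedure sees only the values $f(K)$ at $q$ adaptively chosen sets. Suppose it estimates $\mathbb Ef$ within $c\sqrt{VL}$, with probability at least $1-\delta$, whenever Assumption 2.1 holds. There is $L_0(c)$ such that, for $L_0(c)\le L\le n/(81c^2)$,*
$$q>\frac14\Big(\frac n{81c^2L}\Big)^{\frac12\lfloor L/(3\log L)\rfloor}.$$

At $\delta=1/n$, this is superpolynomial in $n$.

## 5 Conclusion and Future Works

Under conditional $L_p$ stability, the expectation of any real statistic can be estimated at the optimal rate for a mean. Under unconditional $L_p$ stability, this is impossible. We leave three questions open: **(i)** whether the two-sided constant can be lowered to $\sqrt2$; **(ii)** whether centered conditional variances suffice, given a few spare observations but no deletion convention or envelope; and **(iii)** which structured algorithms can be pruned efficiently.

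## Impact Statement

This work is theoretical. The procedures discount influential observations, which may be legitimate rare cases, so deleted records should be examined in applications.

# Appendices

## A Technical novelty compared to existing literature

With a known envelope and a good default, one can simply truncate the observations. Without an envelope, whether an observation is an outlier depends on the others. One deletion may expose another outlier, and several outliers may mask each other. The symmetrization and contraction arguments used for families of sums are also unavailable.

Several of our ingredients have precedents.

- Lemma B.3 combines Catoni's scalar inequality with a Doob martingale. Its form is that of the infimum-convolution and transport inequalities of Maurey (1991), Marton (1996) and Samson (2007), and it is related to the deletion method (Janson and Ruciński, 2004).
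- The transform (2) resembles the regularization of Lasry and Lions (1986). Differentiating a convolution in its parameter follows Bobkov, Gentil and Ledoux (2001).
- The stopping condition for pruning is a form of resilience (Steinhardt et al., 2018). Diakonikolas et al. (2020) find large stable subsamples in the case of means.
- Counting possible deletion histories is similar in spirit to the argument of Moser and Tardos (2010).
- Linder et al. (2025) study procedures that query subsamples, and their query complexity, in differential privacy.

Lemma B.3 alone does not yield an estimator, because its deletions depend on the unknown distribution. Two steps, which to our knowledge are new, overcome this. Lemma B.2 shows that an opponent who sees the whole sample gains little in expectation. The reason is that the opponent's optimal value again satisfies Assumption 2.2, and its derivative in the price is bounded by its own leave-one-out increments. In Theorem 2.7, minimality makes every point of a removed set an outlier relative to the *same* remaining sample, so these events are conditionally independent.

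## B Proofs of Theorems in Section 2

### B.1 Technical lemmas

For $x\ge0$ we have $\phi'(x)=1-e^{-x}\le\min\{1,x\}\le x^{p-1}$, and hence
$$\phi(x)\le x^p/p.\tag{4}$$

**Lemma B.1.** *Assumption 2.2, with the same $(\sigma_i)$, is preserved by:*

*(i) adding a constant;*

*(ii) the map $Z\mapsto Z_s$, for deterministic $s$;*

*(iii) countable suprema $Z=\sup_uZ_u$ with $\mathbb EZ([n])<\infty$.*

*Proof.* Part (i) is immediate. For (ii), if $i\notin K$, then
$$Z_s(K)-Z_s(K+i)=e^{-s_i}\,\mathbb E_{I_s}\big[Z(K\setminus I_s)-Z((K\setminus I_s)+i)\big].$$
Apply Jensen's inequality. For each fixed $I$, independence lets us replace conditioning on $X_K$ by conditioning on $X_{K\setminus I}$.

For (iii), first take a finite family, and let $u$ be the first index attaining the maximum at $K$. This index is a function of $X_K$, and
$$Z(K)-Z(K+i)\le Z_u(K)-Z_u(K+i).$$
This proves the conditional bound. It also gives $\mathbb EZ(K)\le\mathbb EZ([n])+\sum_i\sigma_i$. For a countable family, monotone convergence gives integrability, and the conditional Fatou lemma gives the bound. ∎

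**Lemma B.2.** *Let $Z$ satisfy Assumption 2.2. Let $(c,\alpha)$ be either $(\phi,1/p)$ or $(\min\{\phi,1\},1)$. Put $C(s)=\sum_ic(s_i)$ and, for $t>0$,*
$$U_t(K)=\sup_{s\in[0,\infty]^n}\{Z_s(K)-C(s)/t\}.$$
*Then $U_t$ satisfies Assumption 2.2, and*
$$\mathbb EU_t\le\mathbb EZ+\frac{\alpha\,t^{p-1}V}{p-1},\tag{5}$$
$$Z[s+s']\le U_t[s]+C(s')/t\quad\text{for all }s,s'.\tag{6}$$

*Proof.* We have $Z(K)\le U_t(K)\le\max_JZ(J)$, so $U_t$ is integrable. By continuity, the supremum may be restricted to rational $s$. Lemma B.1 then shows that $U_t$ satisfies Assumption 2.2. Averaging the inequality $Z_{s'}\le U_t+C(s')/t$ over $I_s$ gives (6).

To prove (5), fix the data and put $h(t)=U_t([n])$. The supremum is attained, since $[0,\infty]^n$ is compact. As a function of $1/t$, $h$ is finite and convex, so $h$ is locally Lipschitz on $(0,\infty)$. Any maximizer satisfies $C(s)\le t(\max_JZ(J)-Z([n]))$. Hence maximizers tend to zero as $t\downarrow0$, and $h(t)\to Z([n])$.

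Let $h$ be differentiable at $t$, and let $s$ be a maximizer. The function $t'\mapsto Z[s]-C(s)/t'$ lies below $h$ and touches it at $t$. Therefore
$$h'(t)=C(s)/t^2.$$
Define $\Delta_i(t)=(U_t([n]-i)-U_t([n]))_+$. We claim that
$$c(s_i)\le\alpha\,(t\Delta_i(t))^p.\tag{7}$$

We may assume $s_i>0$. Write $Z[s]=a+e^{-s_i}\xi$, where $a=Z_s([n]-i)$ and neither $a$ nor $\xi$ depends on $s_i$. In the supremum defining $U_t([n]-i)$, use $s$ with its $i$-th entry set to zero. This gives
$$t\Delta_i(t)\ge-te^{-s_i}\xi+c(s_i).$$
There are two cases.

- Suppose $c=\phi$ or $\phi(s_i)<1$. Then $s_i$ is finite and $c$ agrees with $\phi$ near $s_i$. Stationarity gives $-te^{-s_i}\xi=1-e^{-s_i}$. Thus $t\Delta_i(t)\ge1-e^{-s_i}+\phi(s_i)=s_i$, and (4) gives (7).
- Otherwise $c(s_i)=\alpha=1$. Comparison with $s_i=0$ shows that $\xi<0$. Thus $t\Delta_i(t)\ge1$, and (7) holds again.

Summing (7) and integrating, we obtain
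$$U_t([n])-Z([n])\le\alpha\int_0^tv^{p-2}\sum_i\Delta_i(v)^p\,dv.$$
Since $U_v$ satisfies Assumption 2.2, $\mathbb E\Delta_i(v)^p\le\sigma_i^p$. Tonelli's theorem gives (5). ∎

**Lemma B.3.** *Let $\lambda>0$.*

*(i) If $Z$ satisfies Assumption 2.2, there is a data-dependent $s\in[0,\infty)^n$ such that*
$$\mathbb E\exp\{\lambda(Z[s]-\mathbb EZ)+\Phi(s)\}\le e^{\lambda^pV/p}.$$

*(ii) If a real statistic $Z$ satisfies Assumption 2.1, there is a data-dependent $J\subseteq[n]$ such that*
$$\mathbb E\exp\{\lambda(Z([n]\setminus J)-\mathbb EZ)+|J|\}\le e^{\lambda^pV}.$$

*Proof.* Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_i$. We choose $s_i$ successively as a function of $X_1,\dots,X_i$. Put
$$M_i=\mathbb E_iZ[(s_1,\dots,s_i,0,\dots,0)],$$
so that $M_0=\mathbb EZ$ and $M_n=Z[s]$. Given $s_1,\dots,s_{i-1}$, define
$$a_i=\mathbb E_iZ[(s_1,\dots,s_{i-1},\infty,0,\dots,0)],\qquad\xi_i=\mathbb E_iZ[(s_1,\dots,s_{i-1},0,\dots,0)]-a_i.$$
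The variable $a_i$ does not depend on $X_i$. Hence $M_i=a_i+e^{-s_i}\xi_i$ and $M_{i-1}=a_i+\mathbb E_{i-1}\xi_i$, so
$$M_i-M_{i-1}=e^{-s_i}\xi_i-\mathbb E_{i-1}\xi_i.$$
Moreover, $\xi_i$ is a convex combination of the variables $\mathbb E_i[Z(K+i)-Z(K)]$ with $i\notin K$, and the weights depend only on $X_1,\dots,X_{i-1}$. By Jensen's inequality and independence, $\mathbb E_{i-1}(\xi_i)_-^p\le\sigma_i^p$ in case (i), and $\mathbb E_{i-1}|\xi_i|^p\le\sigma_i^p$ in case (ii). Write $x=\lambda\xi_i$.

For (i), take $s_i=\log(1+x_+)$. Then $e^{-s_i}x+\phi(s_i)$ equals $\log(1+x)$ when $x>0$ and equals $x$ otherwise. By (4),
$$\exp\{e^{-s_i}x+\phi(s_i)\}=1+x+\phi(x_-)\le1+x+x_-^p/p.$$
Using $1+y\le e^y$, we obtain
$$\mathbb E_{i-1}\exp\{\lambda(M_i-M_{i-1})+\phi(s_i)\}\le e^{\lambda^p\sigma_i^p/p}.$$
Iteration proves (i).

For (ii), put $i$ in $J$ and set $s_i=\infty$ if $x>1$. Otherwise set $s_i=0$. Then
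$$\exp\{e^{-s_i}x+\mathbf 1\{i\in J\}\}=e^{\min\{x,1\}}\le1+x+|x|^p.$$
The inequality follows from (4) for $x\le0$, from $e^x\le1+x+x^2$ for $0\le x\le1$, and from $e<3$ for $x>1$. The same iteration proves (ii). ∎

### B.2 Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* Take $U=U_\lambda$ in Lemma B.2, with $c=\phi$. By (6), for every finite $s$,
$$\lambda\Lambda_\lambda(Z)\le\lambda U[s]+\Phi(s).$$
Apply Lemma B.3(i) to $U$, and then use (5):
$$\log\mathbb Ee^{\lambda\Lambda_\lambda(Z)}\le\lambda\mathbb EU+\frac{\lambda^pV}p\le\lambda\mathbb EZ+\lambda^pV\Big(\frac1{p(p-1)}+\frac1p\Big).$$
The last bracket equals $1/(p-1)$. Markov's inequality gives the tail bound. ∎

*Proof of Corollary 2.5.* The map $\Lambda=\Lambda_\lambda$ is nondecreasing in the entries of $Z$, and $\Lambda(Z+a)=\Lambda(Z)+a$ for constants $a$. It is therefore Lipschitz in those entries, and so measurable.

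Let $F_Z(s)$ be the inner supremum in (2). Given $s$ and $s'$, use $s'$ as a competitor in $F_Z(s)$ and $s$ as a competitor in $F_{-Z}(s')$. All terms cancel, so $F_Z(s)+F_{-Z}(s')\ge0$. Taking infima gives
$$-\Lambda(Z)\le\Lambda(-Z).\tag{8}$$
Part (i) follows by applying Theorem 2.4 to $f$ and $-f$.

For (ii), let $Z(K)=\sup_u|f_u(K)-\theta_u|$. We may assume $\mathbb EZ<\infty$, and then $Z$ satisfies Assumption 2.2 by Lemma B.1. By (8) and monotonicity, for every $u$,
$$|\Lambda(f_u)-\theta_u|\le\max\{\Lambda(f_u-\theta_u),\Lambda(\theta_u-f_u)\}\le\Lambda(Z).$$
Apply Theorem 2.4 to $Z$. ∎

### B.3 Proof of Theorem 2.7

Put $v=V^{1/p}$ and $b=16/\gamma$.

*Step 1: one removal.* Suppose that a set $I$ of size $m$ is removed from $K$, leaving $K'$. By minimality, for each $i\in I$,
$$d(A(K),A(K'+i))\le bv(m-1)^\gamma.$$
The triangle inequality, (3) and concavity give
$$d(A(K'+i),A(K'))>bv\big(m^\gamma-(m-1)^\gamma\big)\ge16vm^{-1/p}\quad\text{for all }i\in I.$$

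For fixed disjoint sets $I\neq\emptyset$ and $K'$, let $E(I,K')$ be the event that all these distances exceed $16v|I|^{-1/p}$. Given $X_{K'}$, the distances are independent. By Markov's inequality and $16^p\ge16$,
$$\mathbb P(E(I,K')\mid X_{K'})\le w(I):=\prod_{i\in I}\frac{|I|\sigma_i^p}{16V}.$$
Since $\sum_{|I|=m}\prod_{i\in I}\sigma_i^p\le V^m/m!$, we have
$$\sum_{|I|=m}w(I)\le\frac{m^m}{16^m\,m!}\le(e/16)^m.$$

*Step 2: all removals.* Fix $K$ and an ordered partition $(I_1,\dots,I_k)$ of $[n]\setminus K$ into nonempty sets. Let $K_j=[n]\setminus(I_1\cup\dots\cup I_j)$. If pruning removes exactly these sets in this order, then every event $E(I_j,K_j)$ occurs.

The events with index greater than $j$ depend only on $X_{K_j}$. Integrating out $X_{I_1},X_{I_2},\dots$ in turn shows that, given $X_K$, the intersection has probability at most $\prod_jw(I_j)$.

Let $w_K$ be the sum of these products over all ordered partitions, with $w_{[n]}=1$. Let $T_K$ be the event that no $I\subseteq K$ satisfies (3). This event depends only on $X_K$, so
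$$\mathbb P(K^*=K\mid X_K)\le w_K\mathbf 1_{T_K}.\tag{9}$$
An integer $m\ge1$ has $2^{m-1}$ compositions, and $e^2<8$. Hence
$$\sum_{|K|=n-m}w_K\le2^{m-1}(e/16)^m\le\tfrac12e^{-m}.\tag{10}$$
Thus $\mathbb P(n-|K^*|=m)\le e^{-m}/2$. Summation gives both claims about the number of deletions.

*Step 3: concentration.* The real statistic $f=g\circ A$ satisfies Assumption 2.1. Fix $K$ with $|K|=n-m$. Apply Lemma B.3(ii) to the observations indexed by $K$, obtaining a set $J\subseteq K$ that depends on $X_K$. On $T_K$,
$$f(K)\le f(K\setminus J)+bv|J|^\gamma.$$
Also, by Hölder's inequality,
$$\mathbb Ef(K)-\mathbb Ef([n])\le\sum_{i\notin K}\sigma_i\le vm^\gamma.$$
Since $\gamma\le1/2$, Young's inequality gives $xy^\gamma\le x^p+y/2$ for $x,y\ge0$. Therefore, on $T_K$,
$$\lambda(f(K)-\mathbb Ef([n]))\le\lambda(f(K\setminus J)-\mathbb Ef(K))+|J|+(b^p+1)\lambda^pV+\frac m2.$$
Combining this with (9), (10) and Lemma B.3(ii),
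$$\mathbb Ee^{\lambda(f(K^*)-\mathbb Ef([n]))}\le e^{(b^p+2)\lambda^pV}\Big(1+\frac12\sum_{m\ge1}e^{-m/2}\Big)\le2e^{(b^p+2)\lambda^pV}.$$
The same bound holds for $-f$. Choose $\lambda$ so that $(b^p+2)\lambda^pV=\log(4/\delta)$. By Markov's inequality, with probability at least $1-\delta$ the absolute deviation is at most
$$2(b^p+2)^{1/p}v\log^\gamma(4/\delta).$$
Finally, $2(b^p+2)^{1/p}\le2b+4\le34/\gamma$. ∎

### B.4 Proof of Theorem 2.8

The function $r$ is 1-Lipschitz and satisfies $r(a)\ge\min_Kd(A(K),a)$. If its infimum is zero, it is therefore attained at one of the points $A(K)$. Thus $\widehat A_B$ always exists.

Let $s$ and $s'$ attain the minima defining $r(a)$ and $r(a')$. The triangle inequality gives
$$d(a,a')\le Z^a[s+s']+Z^{a'}[s+s']\le r(a)+r(a').$$
Consequently, on any data, $d(\widehat A_B,\theta)\le3r(\theta)$.

Let $\rho$ be the maximum in the statement, and let $\lambda=B/\rho$. Then $\lambda W\le B$ and $2\lambda^pV/(p-1)\le B$. On the uncorrupted data, form $U=U_\lambda$ from $Z^\theta$ with $c=\min\{\phi,1\}$. By Lemma B.3(i), (5) and Markov's inequality, with probability at least $1-e^{-B}$ there is an $s$ such that
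$$\lambda U[s]+\Phi(s)\le\lambda W+\lambda^pV\Big(\frac1{p-1}+\frac1p\Big)+B\le3B.$$
Since $U\ge0$, this implies $\Phi(s)\le3B$ and $U[s]\le3\rho$.

Let $O$ be the set of corrupted indices, with $|O|\le B$. Let the vector $o$ equal $\infty$ on $O$ and $0$ elsewhere. Then $s+o\in\mathcal S$. For any $s'\in\mathcal S$, the average $Z^\theta[s+o+s']$ involves only subsamples that avoid $O$, so corruption does not affect it. By (6),
$$Z^\theta[s+o+s']\le U[s]+\frac{B+4B}\lambda\le8\rho.$$
Hence $r(\theta)\le8\rho$ on the corrupted data, and $d(\widehat A_B,\theta)\le24\rho$. ∎

## C Proofs of Theorems in Section 3

### C.1 Proof of Theorem 3.1

Let $N=\lceil2\log_2(2/\delta)\rceil$, and call the spare observations $a_1,\dots,a_N$. Put $V(a)=\sum_i\mathbb EH_i(X_i,a)^p$, and call $a$ *good* if $V(a)\le8V_H$. Since $\mathbb EV(a_j)=V_H$, each spare observation fails to be good with probability at most $1/8$. The probability that at least half fail is at most $2^N8^{-N/2}\le\delta/2$.

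For each $j$, use $a_j$ as the default in every coordinate, and compute the estimator of Theorem 2.8 with $B=\log(2N/\delta)$. Let $\hat f$ be a median of the $N$ results.

The target $\theta=\mathbb Ef(X_1,\dots,X_n)$ does not depend on the default. To bound $W$, we use the inequality of von Bahr and Esseen (1965): martingale differences satisfy $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$. The Doob differences of $f$ satisfy $\mathbb E|D_i|^p\le\mathbb EH_i(X_i,X_i')^p$ by Jensen's inequality. Thus $W\le(2V_H)^{1/p}$.

Condition on the spare observations. By a union bound, with probability at least $1-\delta/2$, every good default gives an error of at most
$$24\max\Big\{(2V_H)^{1/p},\ \Big(\frac{16V_H}{p-1}\Big)^{1/p}B^\gamma\Big\}.$$
When more than half of the defaults are good, the median obeys the same bound. Finally, $B$ is at most a numerical constant times $\log(2/\delta)$. ∎

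### C.2 Proof of Theorem 3.3

Prune the statistic $K\mapsto(\ell(A_{S_K},\cdot),R_{emp}(S_K))$ in the metric
$$d((h,y),(h',y'))=\sup_z|h(z)-h'(z)|+|y-y'|.$$
Let $D$ be the supremum in Assumption 3.2. Changing first the hypothesis and then the $i$-th evaluation point gives
$$|R_{emp}(S_{K+i})-R_{emp}(S_K)|\le D+\frac1n|\ell(A_{S_K},z_i)-\ell(A_{S_K},z_0)|.$$
Hence Assumption 2.1 holds with $\sigma_i=2\beta+\tau/n$, and $V^{1/p}=(2n\beta+\tau)n^{-\gamma}$. Apply Theorem 2.7 to the 1-Lipschitz functions $(h,y)\mapsto\mathbb E_zh(z)$ and $(h,y)\mapsto\mathbb E_zh(z)-y$.

It remains to bound the expected gap. By independence, $\mathbb E\ell(A_{S_{[n]-i}},z_i)=\mathbb ER(S_{[n]-i})$. Restoring $z_i$ to the training sample changes each side by at most $\beta$. Averaging over $i$ gives $|\mathbb E[R(S)-R_{emp}(S)]|\le2\beta$. ∎

### C.3 Proof of Theorem 3.6

Put $\varepsilon_i=y_i-\langle w^*,x_i\rangle$, so that $\mathbb E\varepsilon_ix_i=\mu w^*$. Since
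$$w_{[n]}-w^*=Q_{[n]}^{-1}\sum_i(\varepsilon_ix_i-\mu w^*),$$
we have $W\le\sqrt{\operatorname{tr}\Gamma}/(\mu\sqrt n)$. The rank-one update formula is
$$w_{K+i}-w_K=\frac{Q_K^{-1}x_i\,(y_i-\langle w_K,x_i\rangle)}{1+x_i^\top Q_K^{-1}x_i}.$$

Let $h=\|w_K-w^*\|$. If $h=0$, the error cannot decrease. Otherwise put $u=(w_K-w^*)/h$. Adding observation $i$ decreases the Euclidean error by at most
$$D=|\langle u,w_{K+i}-w_K\rangle|\le|\langle Q_K^{-1}u,x_i\rangle|\,\big(|\varepsilon_i|+h|\langle u,x_i\rangle|\big).$$
The conditional $L_2$ norm of $D$ is at most $(\sqrt{\|\Gamma\|}+\kappa h)/(n\mu)$.

The function $\min\{\cdot,T\}$ is nondecreasing and concave, and it vanishes at zero. So the truncated error decreases by at most $D\min\{1,T/h\}$. Assumption 2.2 therefore holds with $p=2$ and $\sigma_i=(\sqrt{\|\Gamma\|}+\kappa T)/(n\mu)$. Since $24\sqrt2<34$, Theorem 2.8 gives
$$\min\{\|\hat w-w^*\|,T\}\le\frac{24\sqrt{\operatorname{tr}\Gamma}+34\sqrt{\|\Gamma\|B}}{\mu\sqrt n}+\frac{34\kappa\sqrt B}{\mu\sqrt n}\,T<T.\qquad∎$$

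## D Proofs of Results in Section 4

### D.1 Proof of Proposition 4.1

Fix $\delta<1/2$ and $x>0$ with $\mathbb P(N(0,1)>x)>\delta$. Under $P_\pm$, let the $X_i$ be i.i.d. signs with mean $\pm x/\sqrt n$. Put $Z(K)=\sum_{i\in K}X_i$. Both $Z$ under $P_-$ and $-Z$ under $P_+$ have mean $-x\sqrt n$ and satisfy Assumption 2.2 with $V=(n+x\sqrt n)/2$.

If $c\sqrt{VL}<x\sqrt n$, then
$$P_-(\Psi(Z)\ge0)\le\delta,\qquad P_+(\Psi(Z)<0)\le P_+(\Psi(-Z)>0)\le\delta.$$
However, the test with the smallest sum of error probabilities uses the sign of $\sum_iX_i$. By the central limit theorem, that sum of errors tends to $2\mathbb P(N(0,1)>x)>2\delta$.

So $c\sqrt{VL}\ge x\sqrt n$ for all large $n$, which gives $c\ge x\sqrt{2/L}$. As $\delta\to0$, we may take $x=(1-o(1))\sqrt{2L}$. Hence $c\ge2$. ∎

### D.2 Proof of Proposition 4.2

Under $P_0$, let every $X_i$ be zero. Under $P_1$, let the $X_i$ be Bernoulli with parameter $\pi$, where $(1-\pi)^n=\sqrt\delta$. Since $L\le2n$, we have $L/4\le n\pi\le L/2$.

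Suppose the two means of $f([n])$ differ by $\Delta$. Consider an estimator whose error under $P_0$ is below $\Delta/2$ with probability at least $1-\delta$. Under $P_1$ the sample is all zeros with probability $\sqrt\delta$. The estimator then errs by more than $\Delta/2$ with probability at least $\sqrt\delta(1-\delta)>\delta$.

For (i), take $f(K)=\sum_{i\in K}X_i$ and $V=n\pi$. Then
$$\Delta=n\pi=V^{1/p}(n\pi)^\gamma\ge\tfrac12V^{1/p}L^\gamma.$$

For (ii), let $f(K)=1$ if $X_i=1$ for some $i\in K$, and let $f(K)=\min\{1,2-2|K|/n\}$ otherwise. Then $\Delta=1-\sqrt\delta\ge1/2$. Every increment has absolute value at most one. It can exceed $2/n$ only if $|K|>n/2$, $X_K=0$ and $X_i=1$. In either model, therefore,
$$\mathbb E|f(K+i)-f(K)|^p\le(2/n)^p+\pi\delta^{1/4}.$$
Summing over $i$ completes the proof. ∎

### D.3 Proof of Proposition 4.3

Let $m=\lceil8c\sqrt{nL}\rceil$, so that $m\le9c\sqrt{nL}\le n$. Let $k=\lfloor L/(3\log L)\rfloor$, and take $L_0$ large enough that $k\ge1$ and $\delta\le1/4$. Let the $X_i$ be Bernoulli with parameter $m^{-2}$, and define
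$$g(K)=(|K|-n+m)_+,\qquad f(K)=g(K)\,\mathbf 1\{X_i=1\text{ for some }i\in K\}.$$
Both statistics have increments at most $1+mX_i$, so both satisfy Assumption 2.1 with $V=4n$. The permitted error is at most $m/4$, whereas $\mathbb Eg=m$ and $\mathbb Ef\le n/m\le m/64$.

Suppose that $q\le\frac14(n/m)^k$. Condition on there being exactly $k$ ones. A fixed query $K$ distinguishes $f$ from $g$ only if its complement has size less than $m$ and contains all the ones. This has probability at most $(m/n)^k$.

Couple the two runs by using the same internal randomness. A union bound over the queries made on $g$ shows that the runs coincide with conditional probability at least $3/4$. The run on $g$ outputs at least $3m/4$ with probability at least $3/4$. The run on $f$ therefore fails with conditional probability at least $1/2$.

For $L\ge L_0(c)$, the probability of exactly $k$ ones is at least
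$$\Big(\frac n{km^2}\Big)^k\Big(1-\frac n{m^2}\Big)\ge\tfrac12(81c^2kL)^{-k}\ge\tfrac12e^{-2L/3}.$$
The failure probability is then at least $\frac14e^{-2L/3}>\delta$, a contradiction. Hence
$$q>\tfrac14(n/m)^k\ge\tfrac14\big(n/(81c^2L)\big)^{k/2}.\qquad∎$$
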